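# A Hörmander Theorem for the Limit of Stochastic Algorithms with Finite Markovian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limit of a stochastic algorithm whose stationary points need not be isolated. The algorithm has smooth coefficients and gains $\bar\gamma(n+n_0)^{-\alpha}$, $1/2<\alpha\le1$. It is driven by a finite irreducible Markov chain whose transition probabilities depend on the current parameter, on a fixed transition graph. The noise is therefore discrete, and it may be degenerate. Two results are proved for every initial value. An unstable point is avoided if one Lie bracket of the noise has an unstable component there. On a normally attracting manifold of stationary points, the law of the limit is absolutely continuous if the brackets and the stable directions together span the space. The density is $C^\infty$ if, in addition, the algorithm is bounded and gradient-like, all its stationary points are of these two kinds, and $\alpha<1$. The proofs compare the algorithm, to any polynomial order, with one driven by independent smooth noise.

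## 1 Introduction

A stochastic algorithm with Markovian dynamics, in the sense of [2], is a recursion

$$\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n)+\gamma_n^2\rho(\gamma_n,\theta_{n-1},X_n),\tag{1}$$

$$P(X_n=x\mid\mathcal F_{n-1})=\Pi_{\theta_{n-1}}(X_{n-1},x).\tag{2}$$

Here $\gamma_n$ is the gain, $\mathcal F_n$ is the past at time $n$, and $\rho$ accounts for corrections such as a normalization. If $\mu_\theta$ is the invariant law of $\Pi_\theta$, the algorithm searches for a point of

$$\mathcal S=\{h=0\},\qquad h(\theta)=\sum_x\mu_\theta(x)H(\theta,x).$$

Delyon [6] gave general conditions for convergence to a single point $\theta_\infty$ of $\mathcal S$, allowing unstable and non-isolated stationary points. He left aside the identification of this point, which raises two questions:

1/ which unstable points can be excluded?

2/ when the stable points form a manifold, how is $\theta_\infty$ distributed on it?

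The simplest example is Pólya's urn. Here $X_n\in\{0,1\}$ equals $1$ with probability $\theta_{n-1}$, and

$$\theta_n=\theta_{n-1}+\frac{X_n-\theta_{n-1}}{n+2},\qquad\theta_0=\frac12 .$$

Each $\theta_n$ takes finitely many values, yet $\theta_\infty$ is uniform on $[0,1]$.

Convergence to a point has been studied further, for instance in [19]. On the two questions above, the closest results we know are the following.

- The classical theorems on unstable points [13, 3, 16] require the noise itself to have an unstable component. This requirement is removed in [15], for almost every initial value.
- Regularity of limit laws is known for particular models, such as urns: absence of atoms in [1], and densities obtained from fixed point equations in [4].
- For diffusions, Hörmander's theorem [10] shows that Lie brackets can supply the missing directions of the noise. The discrete-time version [17] assumes that the law of the innovations dominates a multiple of Lebesgue measure on a ball.

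We treat both questions under bracket conditions, for every initial value, when the chain is finite and irreducible with a fixed graph, the coefficients are smooth, and the gain is a power of $n+n_0$. There are two obstacles. First, a finite-valued noise allows no integration by parts. Second, one cannot freeze the sequence $(X_n)$ and study $\theta_\infty$ as a function of the initial value, because the law of $(X_n)$ depends on that value. In Pólya's urn this function is constant.

Both obstacles are removed by theorem 4, which needs no nondegeneracy assumption. It replaces the algorithm by one with the same mean field and an independent noise having a smooth component. Its proof combines several known ideas: regeneration [11], modified equations [9], nilpotent approximation [18], and Lindeberg's method, with moments adjusted by polynomial gradients as in [5]. The main estimate, lemma 3, is a quantitative variant of the Liouville theorem for nilpotent groups [7].

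The results are stated in section 2 and the comparison theorem in section 3. Section 4 contains examples, including the eigenvector algorithm of [6]. The proofs occupy sections 5 to 7 and the appendix.

## 2 Identification of the limit

### 2.1 Assumptions

The iterates take their values in an open set $\mathcal O\subset\mathbf R^d$, and $(\theta_0,X_0)$ is arbitrary. We always assume:

**(M)** *The chain takes its values in a finite set $\mathcal X$, and*

- *$H$, $\rho$ and $\Pi$ are $C^\infty$ in $\theta\in\mathcal O$ and $\gamma\ge0$;*
- *the directed graph $\{(x,x'):\Pi_\theta(x,x')>0\}$ does not depend on $\theta$ and is strongly connected;*
- *$\gamma_n=g(n)$, where $g(t)=\bar\gamma(t+n_0)^{-\alpha}$, $\bar\gamma>0$, $n_0\ge0$ and $1/2<\alpha\le1$.*

A *cycle* is a path $\omega=(x_0,\dots,x_l)$ of the graph with $x_l=x_0$ and length $|\omega|=l\ge1$. We attach to it the vector field

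$$H_\omega=\frac1l\sum_{i=1}^lH(\cdot,x_i).$$

**Definition 1** *The brackets of order $r\ge1$ are the vector fields*

$$[H_{\omega_1},[\dots,[H_{\omega_{r-1}},H_\omega-H_{\omega'}]\dots]],\tag{3}$$

*the cycles being arbitrary. We denote by $\mathcal I$ the linear span of all brackets, and by $\mathcal I(\theta)$ the space of values of its elements at $\theta$.*

The space $\mathcal I$ is an ideal of the Lie algebra generated by the $H_\omega$, so it is itself a Lie algebra. If $\Pi_\theta(x,x)>0$ for all $x$, the fields $H(\cdot,x)$ can replace the $H_\omega$ in (3).

Let $E^+(\theta)$ and $E^-(\theta)$ be the spectral subspaces of $h'(\theta)$ for the eigenvalues with positive and nonpositive real part.

**Definition 2** *$\mathcal S_u$ is the set of $\theta\in\mathcal S$ such that $\mathcal I(\theta)\not\subset E^-(\theta)$.*

*$\mathcal S_a$ is the set of $\theta\in\mathcal S$ such that*

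- *near $\theta$, $\mathcal S$ is a $C^\infty$ submanifold of some dimension $d_1$, and $h'(\theta)$ has $d-d_1$ eigenvalues with negative real part;*
- *$\mathcal I(\theta)+\operatorname{Im}h'(\theta)=\mathbf R^d$.*

The set $\mathcal S_a$ is open in $\mathcal S$. Each of its components carries its Riemannian volume, which is the counting measure in dimension zero. No structure is assumed on $\mathcal S_u$. Where Hörmander's condition $\mathcal I(\theta)=\mathbf R^d$ holds, the two sets consist of the linearly unstable points and the normally attracting points.

### 2.2 Results

The limit $\theta_\infty$ is defined on the event of convergence, so its law may have mass less than one. The notation $O(n^{-\infty})$ means $O(n^{-N})$ for every $N$.

**Theorem 1** *Under (M), the probability that $\theta_n$ converges to a point of $\mathcal S_u$ is zero.*

**Theorem 2** *Under (M), the restriction to $\mathcal S_a$ of the law of $\theta_\infty$ is absolutely continuous. Its density is $C^\infty$ if, for every $\epsilon>0$,*

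$$P(\theta_\infty\text{ exists and }|\theta_n-\theta_\infty|>\epsilon)=O(n^{-\infty}).\tag{4}$$

For a global statement we need the following assumption.

**(G)** *The iterates stay in a nonrandom compact set $\mathcal K\subset\mathcal O$, and*

- *there are a $C^2$ function $V$ and $c>0$ with $\langle\nabla V,h\rangle\le-c|h|^2$ on $\mathcal K$;*
- *$\mathcal S\cap\mathcal K\subset\mathcal S_u\cup\mathcal S_a$;*
- *either $\alpha<1$, or $\mathcal S_u\cap\mathcal K$ is empty.*

**Theorem 3** *Under (M) and (G), $\theta_n$ converges almost surely to a point of $\mathcal S_a$, and the law of this point has a $C^\infty$ density on $\mathcal S_a$.*

**Remarks:** The proofs of theorems 1 and 2 use (1)–(2) only near the point considered. They therefore apply to projected algorithms at interior points of the projection set.

The bracket conditions cannot simply be dropped (see theorem 5), but we do not claim that they are necessary in general. Infinite state spaces and discontinuous fields $H$, such as the blind equalizer of [6], are not covered.

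## 3 Reduction of Markovian dynamics to independent noise

### 3.1 Localization and regeneration

Fix a point of $\mathcal O$ and local coordinates in which it is the origin. A smooth change of coordinates preserves the form (1) for large $n$, and transforms $H$, $h$ and the brackets as vector fields.

In the arguments of $H,\rho,\Pi$, replace $\theta$ by $\chi(\theta)\theta$, where $\chi$ is a cutoff function with small support, equal to $1$ near $0$. The coefficients are now defined on $\mathbf R^d$ and bounded with all their derivatives. The nonzero transition probabilities are bounded below. Started at a late time near $0$, this *localized algorithm* agrees with the original one until it leaves a small ball. Balls are open and centred at $0$.

We include time in the state, write $z=(t,\theta)$ with $t$ large and real, and denote one step by

$$F_x(z)=\big(t+1,\ \theta+g(t+1)H(\theta,x)+g(t+1)^2\rho(g(t+1),\theta,x)\big).$$

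For a cycle, set $F_\omega=F_{x_l}\circ\dots\circ F_{x_1}$.

Fix $o\in\mathcal X$. Choose a multiple $m$ of the period of the graph such that every state in the cyclic class of $o$ is joined to $o$ by a path of length $m$. For such a state $x$, let $\varpi(z,x)$ be the probability of being at $o$ after $m$ steps from $(z,x)$. Choose $p_0>0$ with $\varpi\ge2p_0$.

Start the chain at $o$ and group the steps $m$ by $m$. When a group starts at $(z,x)$ and ends at $o$, stop with probability $p_0/\varpi(z,x)$. Each group is then the last one with conditional probability exactly $p_0$. The total number of steps $\sigma$ is thus $m$ times a geometric variable, *with a law that does not depend on the starting point*. Put $\bar\sigma=E\sigma$.

Let $\Lambda$ be the semigroup of cycles based at $o$ whose length is a multiple of $m$. Each $\omega\in\Lambda$ is the stopped path with a probability $p_\omega(z)>0$. Repeating the procedure gives a Markov chain $(z_j)$, the *skeleton* of the algorithm, with transition operator

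$$\mathbf Pw(z)=\sum_{\omega\in\Lambda}p_\omega(z)\,w(F_\omega z).$$

### 3.2 The comparison theorem

Let $\Sigma^k$ be the space of smooth functions, defined for large $t$, such that

$$|\partial_t^j\partial_\theta^\beta a(t,\theta)|\le C_{j,\beta}\,g(t)^{k+j}\qquad\text{for all }j,\beta .$$

Since $\alpha\le1$, we have $g\in\Sigma^1$.

Let $\hat h$ be a smooth field on $\mathbf R^d$, equal to $h$ near $0$, whose derivatives of order at least one are bounded. We consider chains $\tilde z_k=(t_k,\tilde\theta_k)$ of the form

$$\begin{aligned}t_{k+1}&=t_k+\lambda(\zeta_{k+1}),\\ \tilde\theta_{k+1}&=\tilde\theta_k+g(t_k)\big\{\bar\sigma\hat h(\tilde\theta_k)+e(\tilde z_k,\zeta_{k+1})+g(t_k)\tilde\rho(\tilde z_k)\big\},\end{aligned}\tag{5}$$

where the $\zeta_k$ are i.i.d. The transition operator is denoted by $\mathbf Q$.

**Theorem 4** *Consider the localized algorithm under (M). There are smooth fields $Z_i$ whose values at $0$ form a basis of $\mathcal I(0)$, and integers $1\le r_i\le r_0$, with the following property. For every $\hat h$ and all $A,N\ge1$, there are a ball $B_0$, an integer $K$, constants $C,T_0$, and a chain (5) on $\{t\ge T_0\}$ satisfying (a), (b) and (c).*

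*(a) $\zeta=(U,G)$, where $U$ takes finitely many values, and $G$ is independent of $U$ and has a $C^\infty$ density supported in the unit ball of some $\mathbf R^q$. We have $1/2\le\lambda\le C$, $E\lambda=\bar\sigma$ and $Ee(z,\zeta)=0$. The functions $\tilde\rho$ and $e(\cdot,\zeta)$ belong to $\Sigma^0$, uniformly in $\zeta$.*

*(b) For each $i$ there is a derivative $D_i$ in a fixed direction of the variable $G_1$ such that $D_i\lambda=0$ and, when $\tilde z_0=(t,\theta)$ and $t\to\infty$,*

$$D_i\tilde\theta_1=g(t)^{r_i}\big(Z_i(\theta)+o(1)\big),\qquad D_i^j\tilde\theta_1=O(g(t)^{r_i})\quad(j\ge1),$$

*uniformly in $\theta\in B_0$ and $|G_1|\le1$.*

*(c) Let $T\ge T_0$, let $w$ be measurable on $\{t\ge T\}$ with $|w|\le1$, and set $\phi=w-\mathbf Qw$. Suppose that $w$ and $\phi$ are $C^K$ on $[T,2T]\times\{|\theta|\le1\}$ and satisfy there, for $j+|\beta|\le K$,*

$$|\partial_t^j\partial_\theta^\beta w|\le T^{A(j+|\beta|)},\qquad|\partial_t^j\partial_\theta^\beta\phi|\le T^{-\alpha(1+j)}.\tag{6}$$

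*Then $|\mathbf Pw-\mathbf Qw|\le CT^{-N}$ on $\{T\}\times B_0$.*

The exponent $A$ is arbitrary. Thus (6) allows $w$ to oscillate on scales much smaller than one step of the algorithm.

In the applications $h(0)=0$, and we take

$$\hat h(\theta)=h'(0)\theta+\chi(\theta/\varrho)\big(h(\theta)-h'(0)\theta\big)\tag{7}$$

with $\varrho$ small, so that $\sup\|\hat h'-h'(0)\|=O(\varrho)$. We shall also use the inequality

$$\|\xi+\xi'\|_p^2\le\|\xi\|_p^2+C_p\|\xi'\|_p^2\qquad\text{if }E[\xi'\mid\xi]=0,\ p\ge2,\tag{8}$$

which follows from Taylor's formula for $|\cdot|^p$ and Hölder's inequality.

## 4 Examples

### 4.1 Estimation of eigenvectors

Let $a_x$, $x\in\mathcal X$, be finitely many vectors of $\mathbf R^d$, $d\ge2$. Let $(X_n)$ be an irreducible Markov chain, not depending on $\theta$, with $\Pi(x,x)>0$ for all $x$ and invariant law $\mu$. Set $A_x=a_xa_x^T$ and $\bar A=\sum\mu(x)A_x$. The algorithm of [12] and [6, section 4.2] is

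$$\theta_n=\frac{(I+\gamma_nA_{X_n})\theta_{n-1}}{|(I+\gamma_nA_{X_n})\theta_{n-1}|}.\tag{9}$$

Let $E$ be the eigenspace of the largest eigenvalue of $\bar A$.

**Theorem 5** *Take the gains of (M) with $\alpha<1$. The following are equivalent.*

- *There is no subspace $W\ne\{0\},\mathbf R^d$ such that all the $a_x$ lie in $W\cup W^\perp$.*
- *For every unit vector $\theta_0$, (9) converges almost surely to a point of the unit sphere of $E$, and this point has a $C^\infty$ density on that sphere.*

**Proof** If $W$ exists, both $W$ and $W^\perp$ are invariant under (9). One of them does not contain $E$, and the second statement fails for $\theta_0$ in that subspace.

Suppose now that no such $W$ exists, and let $\mathfrak l$ be the Lie algebra generated by the $A_x$. Suppose that $\mathfrak l$ contains all matrices $vv'^T$ with $v,v'$ in a proper nonzero subspace $W$. This holds for $W=\mathbf Ra_x$ when $a_x\neq0$. Some data vector is $b+c$, with $b\in W$ and $c\in W^\perp$ both nonzero. The orthogonal projector on $W$ lies in $\mathfrak l$, and its adjoint action has eigenvalues $1,-1,0$ on $bc^T$, $cb^T$ and $bb^T+cc^T$. Hence $bc^T$, $cb^T$ and $cc^T$ lie in $\mathfrak l$. Bracketing with $vb^T$ and $bv^T$, $v\in W$, extends the property to $W+\mathbf Rc$. By induction $\mathfrak l=\mathfrak{gl}_d$.

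Some difference $A_x-A_{x'}$ is not scalar, so the ideal generated by the differences contains $\mathfrak{sl}_d$.

Extend (9) to $\mathbf R^d\setminus\{0\}$ by multiplying its right side by $|\theta_{n-1}|+\gamma_n(1-|\theta_{n-1}|)$. In polar coordinates, $H(\cdot,x)$ is the sum of a common attracting radial field and the field induced by $A_x$ on the sphere. So $\mathcal I(\theta)$ is the whole tangent space of the sphere. The unit vectors of $E$ belong to $\mathcal S_a$, and the other unit eigenvectors of $\bar A$ belong to $\mathcal S_u$. Finally $V=-\theta^T\bar A\theta$ satisfies $\langle\nabla V,h\rangle=-2|h|^2$ on the sphere, and theorem 3 applies. ∎

### 4.2 Least squares with adaptive sampling

To solve $p<d$ smooth equations $f_i(\theta)=0$ from noisy evaluations, one may use

$$\theta_n=\theta_{n-1}-\gamma_n\big(f_{i_n}(\theta_{n-1})+\varepsilon_n\big)\nabla f_{i_n}(\theta_{n-1}).$$

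The $\varepsilon_n$ are independent fair signs, and $i_n$ follows any parameter-dependent chain allowed by (M). The mean field is $-\sum\mu_\theta(i)f_i\nabla f_i$. The solutions at which the $\nabla f_i$ are independent form a normally attracting manifold of dimension $d-p$. *On this manifold the noise has no tangential component.*

Changing one sign in a cycle shows that $\nabla f_i\in\mathcal I$. By theorem 2, the law of the limit is absolutely continuous on the part of the manifold where the Lie algebra generated by the $\nabla f_i$ has rank $d$.

For instance, take

$$f_1=\theta^{(1)},\qquad f_2=\sum_{j=2}^d\theta^{(j)}\big(\theta^{(1)}\big)^{j-2},$$

where $\theta^{(j)}$ are the coordinates. The fields $\nabla f_1$ and $\partial_1^k\nabla f_2$, $0\le k\le d-2$, span $\mathbf R^d$ at every solution. A noise with four values thus gives an absolutely continuous law on a solution set of arbitrary dimension.

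### 4.3 Vertex-reinforced random walk

Let $a$ be a symmetric matrix with positive entries. The walk of [14] has transitions $\Pi_\theta(i,j)=a_{ij}\theta^{(j)}/(a\theta)_i$, where $\theta$ is the normalized occupation vector, started from positive weights. Here $\mathcal O$ is the open simplex, $\gamma_n=1/(n+n_0)$, and $H(\theta,i)$ is the $i$-th basis vector minus $\theta$. Hence $\mathcal I(\theta)$ is the whole tangent space.

The mean field is $h_i=\theta^{(i)}\big((a\theta)_i/\theta^Ta\theta-1\big)$. Its zeros in $\mathcal O$, if any, form an open piece of an affine space directed by the tangent vectors in $\ker a$. At a zero, $h'(\theta)v=\operatorname{diag}(\theta)av/\theta^Ta\theta$, which is symmetric for the form $\sum v_i^2/\theta^{(i)}$.

Suppose that $v^Tav\le0$ whenever $\sum v_i=0$. Then $\mathcal S=\mathcal S_a$, and the law of the limiting occupation vector, restricted to $\mathcal S$, is absolutely continuous.

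## 5 Proof of theorem 1

Put $\tau(t)=\int_1^tg$. The set $\mathcal S_u$ is covered by countably many of the balls given by the next proposition. Applying it repeatedly shows that the algorithm almost surely does not remain forever in any of them, which proves the theorem.

**Proposition 1** *If $0\in\mathcal S_u$, there are a ball $B$ and a constant $C_0$ such that, for all large $n$,*

$$P\big(\theta_k\in B\text{ for all }k\ge n\text{ with }\tau(k)\le\tau(n)+C_0\log n\ \big|\ \mathcal F_n\big)\le1/2 .$$

**Proof**

*Step 1: Choice of the constants.* Write $v=v^++v^-$ according to $E^+(0)\oplus E^-(0)$. One of the fields $Z=Z_i$ has $Z^+(0)\ne0$. Choose $\kappa>0$ and an auxiliary scalar product for which the two subspaces are orthogonal and

$$\langle h'(0)v^+,v^+\rangle\ge2\kappa|v^+|^2,\qquad\langle h'(0)v^-,v^-\rangle\le\kappa|v^-|^2,\qquad|Z^-(0)|<\tfrac12|Z^+(0)| .$$

The last condition is obtained by rescaling the norm on $E^-(0)$.

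Set $\vartheta(v)=|v^-|^2/|v^+|^2$. Along $\dot v=h'(0)v$ we have $\dot\vartheta\le-2\kappa\vartheta$, and $\log|v^+|$ increases at rate at least $2\kappa$. So we can fix $\varrho$ in (7) such that every average $J$ of values of $\hat h'$ satisfies

$$\begin{aligned}d\vartheta(v)\,Jv&\le0&&\text{if }1/2\le\vartheta(v)\le1,\\ d\log|v^+|\,Jv&\ge\kappa&&\text{if }\vartheta(v)\le1.\end{aligned}\tag{10}$$

Put $C_1=(r_0+1)/\kappa$ and $C_2=\bar\sigma\sup\|\hat h'\|$. Apply theorem 4 with $N=2$ and $A=1+8C_1(C_2+1)$. Choose $B\subset B_0$, of radius less than $1/2$, on which $\vartheta(Z)\le1/4$ and $|Z^+|$ is bounded below.

*Step 2: A test function.* Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi_1\ge0$ be a cutoff equal to $1$ on $B$ and supported in the unit ball. For large $T$, define

$$\psi_T(t)=\psi\big(\tau(t)-\tau(T)-C_1\log T\big),\qquad\phi(t,\theta)=\psi_T'(t)\chi_1(\theta),\qquad w=\sum_{k\ge0}\mathbf Q^k\phi .$$

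Define $T'$ by $\tau(T')=\tau(T)+C_1\log T+1$. Then $w-\mathbf Qw=\phi$, and $w=0$ for $t\ge T'$. Since $\lambda\ge1/2$, we have $0\le\sum_k\phi(\tilde z_k)\le C$. The function $\phi$ is bounded in $\Sigma^1$ uniformly in $T$.

We bound the derivatives of $w$ at a point $\tilde z_0$ with $t_0\ge T$ and $|\tilde\theta_0|\le1$. Only the indices $k\le2(T'-T)$ contribute, and $g(t_k)\le g_k:=g(T+k/2)$. Summing over these indices, put

$$\mathcal E=\exp\Big((C_2+1)\sum_kg_k\Big)\le CT^{2C_1(C_2+1)} .$$

Equation (5) gives $|\tilde\theta_k|\le C\mathcal E$. Let $\partial^\beta$ be a derivative of order $b\ge1$ with respect to $\tilde z_0$. Differentiating (5), and using (8) for the centred term $\partial_\theta e\,\partial^\beta\tilde\theta_k$, we get

$$\|\partial^\beta\tilde\theta_{k+1}\|_p\le(1+C_2g_k+Cg_k^2)\|\partial^\beta\tilde\theta_k\|_p+Cg_k\|\mathcal R_k\|_p .$$

Here $\mathcal R_k$ is the sum of $1+|\tilde\theta_k|$ and of products of derivatives of $\tilde\theta_k$, each of order less than $b$, with total order at most $b$. Induction on $b$, with the inequalities of Hölder and Gronwall, gives $\|\partial^\beta\tilde\theta_k\|_p\le C\mathcal E^{3b-1}$. Therefore

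$$|\partial^\beta w|\le C\mathcal E^{4b}\le CT^{Ab}.$$

Theorem 4(c) applies to a fixed multiple of $w$ at every time $t\ge T$. It gives

$$\mathbf Pw-w=-\psi_T'+O(t^{-2})\qquad\text{for }t\ge T,\ \theta\in B.\tag{11}$$

*Step 3: $w(T,\theta)\to0$ uniformly on $B$.* Let $k^*$ be the first index with $t_k\ge T'$. If some $\phi(\tilde z_k)$ is nonzero, then $|\tilde\theta_k|\le1$ and $\sum_{k\le j<k^*}g(t_j)\le C$, so that $|\tilde\theta_{k^*}|\le C_3$ for a constant $C_3$. It suffices to show that this last event has probability $o(1)$.

Build a second trajectory by resampling $G_1$ along the direction of $D_i$, conditionally on all the other variables. The two trajectories have the same times $t_k$ and are conditionally i.i.d. If $\Delta_k$ is their difference, the Cauchy–Schwarz inequality gives

$$P(|\tilde\theta_{k^*}|\le C_3)^2\le P(|\Delta_{k^*}|\le2C_3).$$

By (b), $\Delta_1=s\,g(T)^{r_i}(Z(\theta)+o(1))$, where $s\ne0$ almost surely and the law of $s$ is fixed. In particular $\vartheta(\Delta_1)\le1/2$. For $k\ge1$,

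$$\Delta_{k+1}=\Delta_k+g(t_k)\big(\bar\sigma J_k+M_{k+1}+O(g(t_k))\big)\Delta_k,$$

where $J_k$ is an average of values of $\hat h'$ and $M_{k+1}$ is a bounded martingale increment.

Expand the increments of $\vartheta(\Delta_k)$ and $\log|\Delta_k^+|$, up to the first time when $\vartheta>1$. Each is the sum of a drift controlled by (10), a martingale increment of size $O(g_k)$, and a remainder $O(g_k^2)$. Likewise, the increment of $\tau(t_k)$ is $\bar\sigma g(t_k)$ plus terms of the last two kinds. Since $\sum_{k\ge0}g_k^2\to0$ as $T\to\infty$, Doob's inequality shows that all partial sums of these terms are uniformly small, with probability $1-o(1)$.

On that event, the first line of (10) prevents $\vartheta(\Delta_k)$ from crossing $[1/2,1]$. The second line gives

$$|\Delta_{k^*}|\ge c|s|\,g(T)^{r_0}\,T^{\kappa C_1}\ge c'|s|\,T .$$

This proves the claim.

*Step 4: Return to the algorithm.* We have $\mathbf P\psi_T-\psi_T=\bar\sigma\psi_T'+O(g^2)$. By (11), the bounded nonnegative function $w_1=\bar\sigma w+\psi_T$ satisfies $|\mathbf Pw_1-w_1|\le Cg^2$ for $\theta\in B$. It equals $1$ for $t\ge T'$.

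Start the skeleton at an integer time $T$ with $X_T=o$ and $\theta_T\in B$. Stop it when it leaves $B$ or reaches $\{t\ge T'\}$. Optional stopping gives

$$P(\theta_k\in B\text{ for }T\le k\le T'\mid\mathcal F_T)\le\bar\sigma\,w(T,\theta_T)+C\sum_{k\ge T}\gamma_k^2=o(1).$$

From any state at time $n$, the chain visits $o$ within $\log^2n$ steps with probability $1-o(1)$. The proposition follows with $C_0=C_1+1$. ∎

## 6 Proof of theorems 2 and 3

### 6.1 Trapping near $\mathcal S_a$

Put $c_0=(\alpha-1/2)/2$.

**Lemma 1** *Let $\mathcal K\subset\mathcal O$ be compact and let $f$ be $C^2$ near $\mathcal K$. Given $\mathcal F_n$, with $\theta_n\in\mathcal K$, the inequality*

$$\Big|f(\theta_k)-f(\theta_n)-\sum_{i=n+1}^k\gamma_i\langle\nabla f,h\rangle(\theta_{i-1})\Big|\le n^{-c_0}$$

*holds for all $k\ge n$ up to and including the first exit from $\mathcal K$, with probability $1-O(n^{-\infty})$, uniformly in $(\theta_n,X_n)$.*

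**Proof** The Poisson equation $v_\theta-\Pi_\theta v_\theta=\langle\nabla f(\theta),H(\theta,\cdot)-h(\theta)\rangle$ has a solution which is $C^1$ in $\theta$. We use Taylor's formula and sum by parts, as in [6, section 3]. The expression becomes a martingale with increments $O(\gamma_i)$, plus a term $O(\gamma_n+\sum_{i>n}\gamma_i^2)=o(n^{-c_0})$. Azuma's maximal inequality bounds the probability of failure by $2\exp(-cn^{2c_0})$. ∎

Suppose that $0\in\mathcal S_a$. We use the following classical fact [8]. Near a point satisfying the first condition in the definition of $\mathcal S_a$, each trajectory of the $C^\infty$ field $h$ converges, and its limit $\pi(\theta)\in\mathcal S$ is a $C^\infty$ function of its starting point.

Choose coordinates $\theta=(u,y)\in\mathbf R^{d_1}\times\mathbf R^{d-d_1}$ in which $\mathcal S=\{y=0\}$ and $\pi(u,y)=(u,0)$. After a linear change of $y$, we have near $0$

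$$h=(0,b),\qquad b(u,0)=0,\qquad\langle\partial_yb\,v,v\rangle\le-\kappa|v|^2\tag{12}$$

for some $\kappa>0$. For small $\varrho$, the field (7) satisfies (12) on $\mathbf R^d$, with a smaller $\kappa$. The second condition in the definition of $\mathcal S_a$ says that the $u$-components $Z_i^u(0)$ span $\mathbf R^{d_1}$.

Apply lemma 1 to the coordinates. If $y_k'$ is $y_k$ minus the error bounded in that lemma, then

$$|y'_k|\le(1-c\gamma_k)|y'_{k-1}|+C\gamma_kn^{-c_0}.$$

So, for every small ball $B$ and $\theta_n\in B$, with conditional probability $1-O(n^{-\infty})$, we have for all $k\ge n$

$$\theta_k\in2B,\qquad|u_k-u_n|\le n^{-c_0},\qquad|y_k|\le e^{-c(\gamma_{n+1}+\dots+\gamma_k)}|y_n|+Cn^{-c_0}.\tag{13}$$

Let $\mathcal L_n=\{\theta_k\in2B\text{ for all }k\ge n\}$. The same estimates at later times and the Borel–Cantelli lemma show that, almost surely on $\mathcal L_n$, the algorithm converges to a point $(u_\infty,0)$.

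### 6.2 The limit of the comparison chain

Consider a chain (5) given by theorem 4 in these coordinates. Its component $\tilde u_k$ is an $L^2$-bounded martingale plus an absolutely convergent series. Let $\Psi(\tilde z_0)$ be its limit.

**Lemma 2** *Let $j\ge0$ and $p\ge2$. For large $T$, $\Psi$ has a $C^j$ version on $\mathcal C=[T,T+1]\times\{|\theta|\le2\}$, and*

$$E\,\|\Psi-u\|_{C^j(\mathcal C)}^p\le CT^{-p(\alpha-1/2)} .$$

**Proof** Put $g_k=(T+k)^{-\alpha}$. The ratio $g(t_k)/g_k$ is bounded above and below. We have $|\tilde y_{k+1}|\le(1-cg_k)|\tilde y_k|+Cg_k$, so $\tilde y_k$ and $\hat h(\tilde\theta_k)$ are bounded.

Let $\partial^\beta$, $|\beta|\ge1$, be a derivative with respect to $\tilde z_0$. Suppose that the derivatives of $\tilde\theta_k$ of lower positive order are bounded in $L^{p|\beta|}$, uniformly in $k$ and large $T$. Set $a_k=\|\partial^\beta\tilde y_k\|_p$ and $b_k=\|\partial^\beta\tilde u_k\|_p$.

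Differentiating (5) and using (12) and (8), we obtain for large $T$

$$a_{k+1}\le(1-cg_k)a_k+Cg_k(1+b_k).$$

Hence $a_k\le C(1+\max_{i<k}b_i)$.

The increment of $\partial^\beta\tilde u_k$ is a martingale increment of norm at most $Cg_k(1+a_k+b_k)$, plus a term of norm at most $Cg_k^2(1+a_k+b_k)$. So, for $l>k$,

$$\|\partial^\beta(\tilde u_l-\tilde u_k)\|_p\le C(T+k)^{1/2-\alpha}\big(1+\max_{i<l}b_i\big).$$

With $k=0$ and $T$ large, this shows that $(b_k)$ is bounded, and then so is $(a_k)$. The induction on $|\beta|$ therefore proceeds, and yields

$$\|\partial^\beta(\tilde u_l-\tilde u_k)\|_p\le C(T+k)^{1/2-\alpha}.$$

This also holds for $\beta=0$. We may assume $p>d+1$. Integrating over $\mathcal C$ for $|\beta|\le j+1$ and using Sobolev's inequality, we find that $(\tilde u_k)$ is a Cauchy sequence in $L^p(C^j(\mathcal C))$, with the stated bound. ∎

### 6.3 The Fourier transform of the limit

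There is nothing to prove in theorem 2 when $d_1=0$, so let $d_1\ge1$. Put $A=r_0+2$.

**Proposition 2** *For every integer $N\ge2$ there are a ball $B$ and a constant $C$ such that, for large $n$ and $n^{A-1}\le|\xi|\le n^A$,*

$$\big|E[e^{i\xi\cdot u_\infty}1_{\mathcal L_n}\mid\mathcal F_n]\big|\le Cn^{1-N}\qquad\text{on }\{\theta_n\in B\}.$$

**Proof** Apply theorem 4 with $A$ and $N$. Shrink $B_0$ so that $\max_i|\xi\cdot Z_i^u|\ge c|\xi|$ on $B_0$ for all $\xi$, and take $2B\subset B_0$. Set

$$w(z)=Ee^{i\xi\cdot\Psi(z)} .$$

Then $|w|\le1$ and $w=\mathbf Qw$. By lemma 2, for $t\ge n$, $|\theta|\le1$ and space-time derivatives of order $|\beta|\le K$,

$$|\partial^\beta w|\le C|\xi|^{|\beta|}\le Ct^{A|\beta|},\qquad|w(t,\theta)-e^{i\xi\cdot u}|\le C|\xi|\,t^{1/2-\alpha}.\tag{14}$$

Theorem 4(c), applied to the real and imaginary parts, gives $|\mathbf Pw-w|\le Ct^{-N}$ for $t\ge n$ and $\theta\in B_0$.

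We next show that

$$|w(T,\theta)|\le Cn^{-N}\qquad\text{for }n\le T\le2n,\ \theta\in B_0.\tag{15}$$

Write $\Psi(\tilde z_0)=\Psi_1(t_1,\tilde\theta_1)$, where $\Psi_1$ is a copy of $\Psi$ built from $\zeta_2,\zeta_3,\dots$ Choose $i$ with $|\xi\cdot Z_i^u(\theta)|\ge c|\xi|$. Fix all the variables except the coordinate $s$ of $G_1$ in the direction of $D_i$. This fixes $t_1$.

By lemma 2, outside an event of probability $O(n^{-N})$ which does not involve $s$,

$$\|\Psi_1(t_1,\cdot)-u\|_{C^{N+1}}\le n^{-c_0}.$$

By (b), the phase $\varphi(s)=\xi\cdot\Psi_1(t_1,\tilde\theta_1)$ then satisfies

$$|\varphi'|\ge c|\xi|g(T)^{r_i},\qquad|\varphi^{(j)}|\le C|\xi|g(T)^{r_i}\quad(1\le j\le N+1).$$

Moreover $|\xi|g(T)^{r_i}\ge cn$. Integrating by parts $N$ times against the smooth compactly supported density of $G_1$ proves (15).

Now let $T$ be the first time $\ge n$ at which the chain is at $o$. By (13), with probability $1-O(n^{-\infty})$ we have $T\le2n$ and $\mathcal L_n$ holds. Start the skeleton at $z_0=(T,\theta_T)$, and let $j^*$ be the index of its first exit from $B_0$. Its times are distinct integers, so for all $j$

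$$\big|E[w(z_{j\wedge j^*})\mid\mathcal F_T]-w(z_0)\big|\le C\sum_{k\ge n}k^{-N}\le Cn^{1-N}.$$

On $\mathcal L_n$ we have $j^*=\infty$, and $w(z_j)\to e^{i\xi\cdot u_\infty}$ by (14). We conclude by letting $j\to\infty$ and using (15). ∎

### 6.4 End of the proof of theorem 2

Fix $N$ and the ball $B$ of proposition 2. Let $\chi_2\ge0$ be a smooth function on $\mathcal S$, equal to $1$ near $0$ and supported in $\frac12B$. Set $\chi_2(\theta_\infty)=0$ unless the algorithm converges to a point of this support.

Consider an event $\mathcal A$ for which there are events $\mathcal A_n\in\mathcal F_n$, contained in $\{\theta_n\in B\}$, such that

$$E\big[\chi_2(\theta_\infty)\,|1_{\mathcal A}-1_{\mathcal A_n}|\big]=O(n^{-\infty}).\tag{16}$$

For large $|\xi|$, take $n=\lceil(2|\xi|)^{1/A}\rceil$. By (16) and (13), we may replace $\mathcal A$ by $\mathcal A_n\cap\mathcal L_n$ in the expectation below. Write $\chi_2$ as a Fourier integral in $u$. The frequencies $|\xi'|>|\xi|/2$ contribute $O(|\xi|^{-\infty})$, and for the others proposition 2 applies to $\xi+\xi'$. Hence

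$$E\big[\chi_2(\theta_\infty)e^{i\xi\cdot u_\infty}1_{\mathcal A}\big]=O\big(|\xi|^{-(N-1)/A}\big).$$

The corresponding measure has a $C^k$ density as soon as $(N-1)/A>d_1+k$.

For the first assertion, fix $n_1$ and take

$$\mathcal A=\{\theta_k\in B\text{ for all }k\ge n_1\},\qquad\mathcal A_n=\{\theta_k\in B\text{ for }n_1\le k\le n\}.$$

Apply (13) from time $\lceil\sqrt n\rceil$. On $\mathcal A_n$, outside an event of probability $O(n^{-\infty})$, it gives $\sup_{k\ge n}|\theta_k-\theta_\infty|=o(1)$. This proves (16). As $n_1$ varies, the events $\mathcal A$ cover $\{\theta_\infty\in\frac12B\}$. So the law of $\theta_\infty$ on $\mathcal S$ is absolutely continuous near $0$, and a countable covering of $\mathcal S_a$ finishes the argument.

Under (4), condition (16) holds with $\mathcal A$ the whole probability space and $\mathcal A_n=\{\theta_n\in B\}$. Since $A$ does not depend on $N$, for each $k$ the density is $C^k$ near each point of $\mathcal S_a$. It is therefore $C^\infty$. ∎

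### 6.5 Proof of theorem 3

Fix $\epsilon>0$. Cover the compact set $\mathcal S\cap\mathcal K$ by finitely many balls, each taken in its own coordinates, of two kinds. Those of the first kind are given by proposition 1. Those of the second kind satisfy (13), and the closure of $2B$ has diameter less than $\epsilon$ and meets $\mathcal S$ only inside $\mathcal S_a$.

Apply lemma 1 from time $n_1=\lceil\sqrt n\rceil$, to $V$ and to the coordinates. With probability $1-O(n^{-\infty})$,

$$\sum_{n_1<k\le n}\gamma_k|h(\theta_{k-1})|^2\le C.\tag{17}$$

If $\mathcal S_u\cap\mathcal K$ is empty, (17) gives an index $k\in[n_1,n]$ with $|h(\theta_k)|=o(1)$. Then $\theta_k$ lies in a ball of the second kind.

If $\alpha<1$, the interval $[n_1,n]$ contains $cn^{1-\alpha}/\log^3n$ disjoint nonrandom intervals of $\tau$-length about $\log^3n$. By (17) and the Cauchy–Schwarz inequality, on one of them

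$$\sum\gamma_k|h(\theta_{k-1})|\le Cn^{-(1-\alpha)/2}\log^3n .$$

By lemma 1, throughout this interval the iterates are within $o(1)$ of a single point of $\mathcal S\cap\mathcal K$. They therefore stay in one ball of the covering. By proposition 1, the probability of staying in a ball of the first kind throughout one of the intervals is at most $Cn2^{-c\log^2n}=O(n^{-\infty})$.

In both cases, with probability $1-O(n^{-\infty})$, a ball of the second kind is visited during $[n_1,n]$. By (13), again with probability $1-O(n^{-\infty})$, the algorithm converges to a point of $\mathcal S_a$ within $\epsilon$ of $\theta_n$. This proves almost sure convergence and (4), and theorem 2 applies. ∎

## 7 Proof of theorem 4

The parameters are chosen in the following order: $r_0$; an integer $R\ge r_0$ with $\alpha R\ge A+N+1$; the dimension $q$; the integer $K$; the comparison chain. The lower bound $T_0$ on $t$ is increased when necessary.

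### 7.1 A nilpotent Lie algebra

Let $\mathcal V^k$ be the space of vector fields $a\cdot\partial_\theta$ with components in $\Sigma^k$, and let $\mathcal W=\mathbf R\,\partial_t+\mathcal V^1$. Then

$$\mathcal W\,\Sigma^k\subset\Sigma^{k+1},\qquad[\mathcal W,\mathcal W]\subset\mathcal V^2,\qquad[\mathcal W,\mathcal V^k]\subset\mathcal V^{k+1}.\tag{18}$$

By Gronwall's lemma, the time-one map $e^Y$ of $Y\in\mathcal W$ has the form $(t+\text{const},\theta+a)$ with $a\in\Sigma^1$. Such maps preserve the classes $\Sigma^k$ and $\mathcal V^k$. When $Y$ ranges over a bounded part of a finite-dimensional subspace, these bounds are uniform and also hold for derivatives with respect to $Y$.

We shall use Taylor's formula

$$f\circ e^Y=\sum_{j<k}\frac{Y^jf}{j!}+\int_0^1\frac{(1-s)^{k-1}}{(k-1)!}\,(Y^kf)\circ e^{sY}\,ds.\tag{19}$$

For $f=\theta$ we have $Y^j\theta\in\Sigma^j$ when $j\ge1$. So adding $a\cdot\partial_\theta\in\mathcal V^k$ to $Y$ changes $\theta\circ e^Y$ by $a$, modulo $\Sigma^{k+1}$. Starting from $\partial_t+gH(\cdot,x)$ and correcting one order at a time, we obtain fields $W_x\in\mathcal W$ with

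$$W_x=\partial_t+gH(\cdot,x)\mod\mathcal V^2,\qquad e^{W_x}=F_x\mod\Sigma^{R+1}.$$

By (18), the Lie algebra $\mathcal W/\mathcal V^{R+1}$ is nilpotent. The classes $\bar W_x$ therefore generate a finite-dimensional subalgebra $\mathfrak n$, on which the Campbell–Hausdorff product $*$ is a polynomial group law. For $\omega=(x_0,\dots,x_l)\in\Lambda$, put

$$v_\omega=\bar W_{x_1}*\dots*\bar W_{x_l}.$$

Let $\mathfrak g$ be the Zariski closure in $\mathfrak n$ of the semigroup $\{v_\omega\}$.

*The set $\mathfrak g$ is a Lie subalgebra.* Indeed, it is stable under $*$ because this law is polynomial. If $v\in\mathfrak g$, then $kv\in\mathfrak g$ for all integers $k\ge1$, and hence $\mathbf Rv\subset\mathfrak g$. It then contains, for $v,v'\in\mathfrak g$,

$$v+v'=\lim_{s\to0}\frac{(sv)*(sv')}{s},\qquad[v,v']=\lim_{s\to0}\frac{2\{(sv)*(sv')-sv-sv'\}}{s^2}.$$

By construction, a polynomial on $\mathfrak g$ which vanishes at every $v_\omega$ is zero.

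Choose a basis of $\mathfrak g$ adapted to the filtration $\mathcal W\supset\mathcal V^1\supset\mathcal V^2\supset\cdots$, with representatives

$$Y_1\in\partial_t+\mathcal V^1,\qquad Y_2,\dots,Y_q\in\mathcal V^1 .$$

Identify $\mathfrak g$ with $\mathbf R^q$ and write $Y_v=\sum v_jY_j$. The first coordinate of $v_\omega$ is $|\omega|$.

The Campbell–Hausdorff series of $l$ factors, truncated at degree $R$, is a combination of finitely many fixed Lie monomials in the $W_x$, with coefficients $O(l^R)$. Hence $|v_\omega|\le C|\omega|^R$, and

$$Y_{v_\omega}=|\omega|(\partial_t+gH_\omega)+V_\omega,\tag{20}$$

where $V_\omega$ is a combination of finitely many fixed elements of $\mathcal V^2$, with coefficients $O(|\omega|^R)$. Moreover

$$|F_\omega z-e^{Y_{v_\omega}}z|\le C|\omega|^Cg(t)^{R+1}\qquad\text{if }|\omega|\le\log^2t.\tag{21}$$

To see this, first replace each $F_x$ by $e^{W_x}$, at a total cost $C|\omega|g^{R+1}$. Then expand the $\theta$-components of both maps by (19). The terms of degree at most $R$ in the $W_x$ agree, by definition of the Campbell–Hausdorff series. The other terms are $O(g^{R+1})$, with constants polynomial in $|\omega|$. The $t$-components are equal.

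We add to our list the $d$ fields

$$Y_{q+i}=g^R\,\partial/\partial\theta^{(i)},\qquad1\le i\le d .$$

Every element of $\mathcal V^{R+1}$ is a combination of them with coefficients in $\Sigma^1$. So, for all $i,j\le q+d$,

$$[Y_i,Y_j]=\sum_{l>\max(i,j)}a_lY_l+\sum_lb_lY_l,\qquad a_l\in\mathbf R,\quad b_l\in\Sigma^1.\tag{22}$$

### 7.2 The fields $Z_i$

Any cycle $\omega$ can be inserted in a cycle $\omega'$ based at $o$. The result $\omega''$ satisfies $|\omega|H_\omega=|\omega''|H_{\omega''}-|\omega'|H_{\omega'}$. Repeating a cycle $m$ times does not change its field. Thus every $H_\omega$ is an affine combination of fields of cycles in $\Lambda$, and these cycles suffice in (3).

Consider such a bracket of order $r\le R$. Let $f\in\mathfrak g$ be the same expression with $v_\omega/|\omega|$ in place of each $H_\omega$. From (18), (20) and $g'=-\alpha g/(t+n_0)$, induction on $r$ gives

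$$Y_f=\sum_{j=0}^{r-1}g^{r-j}(t+n_0)^{-j}Z^{(j)}\mod\mathcal V^{r+1}.$$

Here $Z^{(0)}$ is the given bracket, and $Z^{(j)}$ is a combination of brackets of order $r-j$ which does not depend on $R$.

Since $1/(tg(t))$ has a finite limit, $Y_f\in\mathcal V^r$ and $g^{-r}Y_f$ converges uniformly as $t\to\infty$. Its limit is the given bracket plus brackets of lower order. By induction on the order, these limits span $\mathcal I$.

Choose among them fields $Z_i$ whose values at $0$ form a basis of $\mathcal I(0)$. Let $r_i$ be their orders, and let $r_0\ge1$ be an upper bound for these orders. This choice does not depend on $R$. For $R\ge r_0$, we have elements $f_i\in\mathfrak g$, with first coordinate zero, such that

$$Y_{f_i}\in\mathcal V^{r_i},\qquad g^{-r_i}Y_{f_i}\to Z_i .\tag{23}$$

### 7.3 Construction of the chain; proof of (a) and (b)

Put $\delta=5^{-(q+d)}/3$, and choose $K$ with $\delta K\ge N+1$.

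Let $p_\omega^0(\theta)$ be the probability of $\omega$ when the procedure of section 3.1 is applied with the parameter frozen at $\theta$. For multi-indices $1\le|\nu|\le K$, set

$$M_\nu(z)=\sum_\omega p_\omega(z)\,v_\omega^\nu,\qquad M_\nu^*=\sum_\omega p_\omega^0(0)\,v_\omega^\nu .$$

By lemma 4 of the appendix, $M_\nu\in\Sigma^0$, and $M_\nu(z)\to M_\nu^*$ as $t\to\infty$ and $\theta\to0$. Call $\nu$ *pure* if $v^\nu$ is a power of $v_1$. In that case $M_\nu$ is a moment of $\sigma$, hence a constant.

The mean of an integrable random vector lies in the convex hull of its values. So there is a variable $U$, taking finitely many of the values $v_\omega$, with the same moments up to degree $2K$ as $v_\omega$ under the weights $p^0_\omega(0)$. These weights are all positive. By section 7.1, it follows that

$$E\,p(U)^2>0\qquad\text{for every nonzero polynomial }p\text{ of degree at most }K.\tag{24}$$

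Let $G$ be independent of $U$, with a density which is the square of a smooth function supported in the unit ball. Define $n_\nu(v)=\nabla v^\nu$ if $\nu$ is pure. Otherwise, let $n_\nu$ be this gradient with its first coordinate replaced by $0$. Consider

$$\Xi=U+\eta G+\sum_\nu c_\nu n_\nu(U),$$

and the following system in the unknowns $c_\nu$:

$$E\,\Xi^\nu=M_\nu(z),\qquad1\le|\nu|\le K.\tag{25}$$

At $\eta=0$, $c=0$, the left side equals $M^*_\nu$, and its Jacobian in $c$ is the matrix $E\langle\nabla v^\nu,n_{\nu'}\rangle(U)$. The pure equations involve only the pure unknowns, so this matrix is block triangular. Its two diagonal blocks are the Gram matrices of the pure and of the non-pure $n_\nu(U)$. In each family the polynomial maps $n_\nu$ are linearly independent, so both blocks are invertible by (24).

Apply the implicit function theorem and fix a small $\eta>0$. We obtain a solution $c_\nu(z)$ of (25), of class $\Sigma^0$, for $t\ge T_0$ and $\theta$ in a small ball $3B_0$. We take this ball inside the unit ball and so small that $\hat h=h$ on it. By local uniqueness, the pure unknowns do not depend on $z$. Hence the first coordinate $\lambda(\zeta)$ of $\Xi(z,\zeta)$ does not depend on $z$. Its mean is $\bar\sigma$, and it is at least $1/2$ if $\eta$ is small.

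Define

$$\Phi(z)=e^{Y_v}z\big|_{v=\Xi(z,\zeta)} .$$

By (19), (25), (20) and lemma 4, modulo $\Sigma^2$,

$$E[\theta\circ\Phi]-\theta=\sum_\omega p_\omega\,Y_{v_\omega}\theta=g\sum_\omega p_\omega^0\,|\omega|H_\omega=g\,\bar\sigma h .$$

For the last equality, let $v-\Pi_\theta v=H(\theta,\cdot)-h(\theta)$. For the frozen chain, since $X_\sigma=X_0$,

$$\sum_{i=1}^\sigma\big(H(\theta,X_i)-h(\theta)\big)=\sum_{i=1}^\sigma\big(v(X_i)-\Pi_\theta v(X_{i-1})\big),$$

and the right side has mean zero by optional stopping.

Thus $\Phi$ has the form (5) on $3B_0$. We multiply the corresponding $e$ and $\tilde\rho$ by a cutoff supported in $3B_0$ and equal to $1$ on $2B_0$. This defines a chain on the whole space which satisfies (a), and whose step is $\Phi$ on $2B_0$.

Differentiation of the flow with respect to the field gives, for $f\in\mathfrak g$ and a function $F$,

$$(f\cdot\partial_v)(F\circ e^{Y_v})=\Big(\int_0^1\big((e^{sY_v})_*Y_f\big)F\,ds\Big)\circ e^{Y_v}.\tag{26}$$

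Take $F=\theta$ and $f=f_i$. The right side and its derivatives in $v$ belong to $\Sigma^{r_i}$, and it equals $Y_{f_i}\theta$ modulo $\Sigma^{r_i+1}$. With (23), this proves (b) for $D_i=\eta^{-1}f_i\cdot\partial_G$.

### 7.4 Derivatives along the Lie algebra

Let $w$ be real and satisfy the hypotheses of (c), and let $\theta\in B_0$. For integers $s\ge1$, put

$$\mathcal D_s=\{(t,\theta'):\ T\le t\le T+sT^{1/3},\ |\theta'-\theta|\le sT^{1/3-\alpha}\}.$$

For fixed $s$ and large $T$, this set lies in $[T,2T]\times2B_0$.

For a word $I=(i_1,\dots,i_k)$ in the letters $1,\dots,q+d$, write

$$Y_I=Y_{i_1}\cdots Y_{i_k},\qquad\epsilon_I=\epsilon_{i_1}\cdots\epsilon_{i_k},\qquad\text{where }\epsilon_j=T^{-5^{j-1}\delta}.$$

These weights satisfy

$$\epsilon_l\le\epsilon_j^5\quad(l>j),\qquad\epsilon_j\ge T^{-1/15},\qquad T^{-\alpha}\le\epsilon_j^5.\tag{27}$$

The next lemma says that each derivative along $\mathfrak g$ gains a power of $T$, although (6) allows a large loss.

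**Lemma 3** *For each $s$ there is a constant $C$, independent of $w,\theta,T$, such that $|Y_Iw|\le C\epsilon_I$ on $\mathcal D_s$ for $|I|\le K$ and large $T$.*

**Proof** Set

$$\mathcal M_k(s)=1+\max_{|I|\le k}\ \sup_{\mathcal D_s}|Y_Iw|/\epsilon_I .$$

By (6), $\mathcal M_k(s)\le CT^{(A+1)k}$. We prove by induction on $k$ that $\mathcal M_k(s)$ is bounded for every $s$. This is clear for $k=0$. Assume it for $k-1$.

*Step 1: Commutation with $\mathbf Q$.* Taylor's formula for the push-forward of a field gives

$$(e^{Y_v})_*Y_j=\sum_{i<R}\frac{(-\operatorname{ad}Y_v)^i}{i!}\,Y_j\mod\mathcal V^{R+1}.$$

Combine this with (22), (26) and $Y_j\Xi\in\Sigma^1$. For any function $f$, the derivative $Y_j(f\circ\Phi)$ has the form

$$(Y_jf)\circ\Phi+\sum_{l>j}a_l\,(Y_lf)\circ\Phi+\sum_lb_l\,(Y_lf)\circ\Phi,\qquad a_l\in\Sigma^0,\quad b_l\in\Sigma^1,\tag{28}$$

uniformly in $\zeta$. For $j\le q$, the derivative of $f\circ\Phi$ with respect to the $j$-th coordinate of $G$, divided by $\eta$, also has the form (28).

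Iterate (28) to compute $Y_I(w\circ\Phi)$. One term is $(Y_Iw)\circ\Phi$. In every other term, at least one letter $i$ has undergone one of three changes:

- it is replaced by a larger letter;
- it is replaced by an arbitrary letter, with a coefficient in $\Sigma^1$;
- it differentiates a coefficient, which passes from $\Sigma^a$ to $\Sigma^{a+1}$.

By (27), each change multiplies the product of the weight and the size of the coefficient by at most $C\epsilon_i^4$. Also $|Y_I\phi|\le CT^{-\alpha(1+|I|)}$ by (6). Since $w=\mathbf Qw+\phi$, we conclude that

$$|Y_Iw-\mathbf QY_Iw|\le C\epsilon_j^4\,\epsilon_I\,\mathcal M_{|I|}(s+1)\qquad\text{if all letters of }I\text{ are at least }j.\tag{29}$$

This holds at every point of $\mathcal D_{s+1}$ whose possible successors lie in $\mathcal D_{s+1}$. In particular it holds during the first $T^{1/4}$ steps of the chain started in $\mathcal D_s$. All the estimates of step 2 are used at such points.

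*Step 2: Words starting with their smallest letter.* Let $I=(j,I')$ have length $k$, where $j$ is its smallest letter. If $j>q$, then $Y_I$ is $g^{Rk}$ times a derivative in $\theta$, and

$$|Y_Iw|\le CT^{(A-\alpha R)k}\le C\epsilon_I .$$

Suppose now that $j\le q$. Put $f=Y_{I'}w$ and $\mathcal M=\mathcal M_k(s+1)$. The induction hypothesis and (29) give

$$|f|\le C\epsilon_{I'},\qquad|f-\mathbf Qf|\le C\epsilon_j^4\epsilon_{I'},\qquad|Y_jf-\mathbf QY_jf|\le C\epsilon_j^4\epsilon_I\mathcal M.\tag{30}$$

The variance $\Gamma=\mathbf Q(f^2)-(\mathbf Qf)^2$ therefore satisfies

$$\Gamma\le\mathbf Q(f^2)-f^2+C\epsilon_j^4\epsilon_{I'}^2.\tag{31}$$

Integrate by parts in the $j$-th coordinate of $G$. The logarithmic derivative of the density of $G$ is centred and square integrable. So the mean of the derivative of $f\circ\Phi$ is at most $C\Gamma^{1/2}$ in absolute value. By (28) and (27),

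$$|\mathbf QY_jf|\le C\Gamma^{1/2}+C\epsilon_j^4\epsilon_I\mathcal M.\tag{32}$$

Take $L=\lceil\epsilon_j^{-2}\rceil$, which is less than $T^{1/4}$. On $\mathcal D_s$, the last bound in (30), then (32) and Jensen's inequality, give

$$\begin{aligned}|Y_jf|&\le\Big|\frac1L\sum_{i=0}^{L-1}\mathbf Q^i\mathbf QY_jf\Big|+CL\epsilon_j^4\epsilon_I\mathcal M\\&\le C\Big(\frac1L\sum_{i=0}^{L-1}\mathbf Q^i\Gamma\Big)^{1/2}+C\epsilon_j^2\epsilon_I\mathcal M .\end{aligned}$$

By (31), the last sum telescopes, and the average is at most $C\epsilon_{I'}^2(1/L+\epsilon_j^4)\le C\epsilon_I^2$. Thus

$$|Y_Iw|\le C\epsilon_I(1+T^{-2\delta}\mathcal M)\qquad\text{on }\mathcal D_s .$$

*Step 3: Conclusion.* By (22), exchanging two adjacent letters of a word of length $k$ changes $Y_Iw$ by terms involving shorter words. By (27) and the induction hypothesis, these terms are $O(\epsilon_I)$. Step 2 therefore yields

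$$\mathcal M_k(s)\le C\big(1+T^{-2\delta}\mathcal M_k(s+1)\big).$$

Iterate this inequality $\lceil(A+1)k/(2\delta)\rceil$ times and use the initial polynomial bound. It follows that $\mathcal M_k(s)$ is bounded. ∎

### 7.5 Proof of (c)

Let $z=(T,\theta)$ with $\theta\in B_0$, and consider the polynomial

$$\mathcal T(v)=\sum_{k<K}\frac{Y_v^kw(z)}{k!}.$$

Its coefficients are bounded, by lemma 3. If $v_1\ge0$ and $|v|\le C(\log T)^{2R}$, the curve $e^{sY_v}z$, $0\le s\le1$, stays in $\mathcal D_1$. Then (19) and lemma 3 give

$$|w(e^{Y_v}z)-\mathcal T(v)|\le C|v|^KT^{-\delta K}\le CT^{-N}.$$

This applies to $v=\Xi$, and to $v=v_\omega$ when $|\omega|\le\log^2T$. For these cycles, (21), (6) and the choice of $R$ also give

$$|w(F_\omega z)-w(e^{Y_{v_\omega}}z)|\le CT^{-N}.$$

Since $\sigma$ has geometric tails, the longer cycles contribute $O(T^{-\infty})$ both to $\mathbf Pw(z)$ and to $\sum p_\omega(z)\mathcal T(v_\omega)$. Finally, by (25),

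$$\mathbf Pw(z)=\sum_\omega p_\omega(z)\mathcal T(v_\omega)+O(T^{-N})=E\,\mathcal T(\Xi)+O(T^{-N})=\mathbf Qw(z)+O(T^{-N}).$$

∎

## 8 Appendix

This appendix justifies the differentiation of the series over cycles in section 7.3.

**Lemma 4** *If the numbers $c_\omega$ satisfy $|c_\omega|\le C|\omega|^C$, then*

$$\sum_{\omega\in\Lambda}c_\omega p_\omega^0\in\Sigma^0,\qquad\sum_{\omega\in\Lambda}c_\omega(p_\omega-p_\omega^0)\in\Sigma^1 .$$

**Proof** Write $F_{x_i}\circ\dots\circ F_{x_1}(z)=(t+i,\theta+a_i(z))$. Since $\alpha>1/2$, we have $\sum_{j=1}^ig(t+j)\le C\sqrt i$. Gronwall's lemma and induction on the order of differentiation show that each seminorm of $a_i$ in $\Sigma^1$ is at most $Ce^{C\sqrt i}$.

The probability $p_\omega$ is a product of at most $2|\omega|$ factors, evaluated at these intermediate points. Each factor is a transition probability, or $p_0/\varpi$, or $1-p_0/\varpi$. These finitely many functions are bounded below, and each differs from its frozen version by an element of $\Sigma^1$.

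Consequently each seminorm of $\log p_\omega-\log p^0_\omega$ in $\Sigma^1$ is at most $Ce^{C\sqrt{|\omega|}}$, and the derivatives of $\log p_\omega^0$ are $O(|\omega|)$. Differentiating the identity

$$p_\omega-p_\omega^0=(\log p_\omega-\log p_\omega^0)\int_0^1p_\omega^s\,(p_\omega^0)^{1-s}\,ds,$$

we obtain

$$|\partial_t^j\partial_\theta^\beta(p_\omega-p_\omega^0)|\le Ce^{C\sqrt{|\omega|}}\,g^{1+j}\,(p_\omega+p_\omega^0).$$

Also $|\partial_\theta^\beta p^0_\omega|\le C|\omega|^{|\beta|}p_\omega^0$. For both families of weights, the cycles of length $km$ have total mass $p_0(1-p_0)^{k-1}$. The differentiated series therefore converge uniformly, with the required bounds. ∎
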